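# DECAY RATES OF EQUIVALENT KERNELS FOR SMOOTHING SPLINES WITH ROUGH DESIGNS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Eggermont and LaRiccia showed that the equivalent kernel of the smoothing spline of order $m$ and its first $m$ derivatives are kernel-like, with exponential decay at an unspecified rate, if the design density is bounded above and bounded away from zero. We show that the lower bound alone is necessary and sufficient, even for design measures with singular parts. We then study the best decay rate valid for all densities with a given lower bound. It is determined exactly for linear and cubic splines ($m=1,2$), and to within a factor $1+9^{-m}$ for $m\ge3$. For $m\ge2$ it is strictly smaller than the rate for the constant density equal to the lower bound, and the ratio of the two rates tends to $1/2$ as $m\to\infty$.

*AMS Mathematics Subject Classification.* 34B27, 41A15, 62G08.

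*Key words and phrases.* Spline smoothing, equivalent kernels, Green's functions, exponential decay, sharp constants.

**1. Introduction.** The subject of this paper is the Green's function of the boundary value problem

$$
\begin{aligned}
&(-h^2)^m u^{(2m)}+w\,u=v\quad\text{on }(0,1),\\
&u^{(k)}(0)=u^{(k)}(1)=0,\quad m\le k\le 2m-1,
\end{aligned}\tag{1.1}
$$

where $m\ge1$, $0<h<1$, and $w$ is the design density of a regression problem. We ask for which $w$ the Green's function behaves like a convolution kernel of bandwidth $h$, and how fast it decays when $w$ has no smoothness.

*Reproducing kernels.* By a *design* we mean a finite positive measure $\mu$ whose support is compact and contains at least $m$ points. For a design on $[0,1]$, let $\mathfrak R_{\mu mh}(x,y)$ be the reproducing kernel of $W^{m,2}(0,1)$ with the inner product

$$
\int fg\,d\mu+h^{2m}\int_0^1 f^{(m)}g^{(m)}\,dt. \tag{1.2}
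$$

If $d\mu=w\,dt$, this is the Green's function of (1.1). If $\mu$ is the empirical measure of $X_1,\dots,X_n$, then the smoothing spline for the data $(X_i,Y_i)$ is exactly $n^{-1}\sum_iY_i\,\mathfrak R_{\mu mh}(X_i,\cdot)$. We do not normalize $\mu$, since multiplying it by a constant amounts to rescaling $h$.

*Properties of the Green's function.* Eggermont and LaRiccia [8] assume that $0<w_1\le w\le w_2<\infty$. They prove that the kernel and its scaled derivatives of order at most $m$ obey the same $L^1$, $L^\infty$ and variation bounds as convolution kernels, and are dominated by

$$
C\,h^{-1}\exp(-\kappa\,|x-y|/h). \tag{1.3}
$$

Their theorem underlies the uniform error bounds of [9]. The rate $\kappa$ comes from a perturbation argument and is not explicit, and all constants depend on $w_2$.

We remove the upper bound on the design, and show that the lower bound cannot be removed. We also give an explicit rate for every $m$, $w_1$ and $w_2$.

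Our main concern is the supremum of the rates in (1.3) that are valid for all $w\ge w_1$. By scaling, it has the form $\kappa_m^*\,w_1^{1/(2m)}$. The constant density $w_1$ has the rate $\sin(\pi/2m)\,w_1^{1/(2m)}$, and one might expect that a larger density can only speed up the decay. This is false for every $m\ge2$. We prove that $\kappa_1^*=1$, that

$$
\kappa_2^*=\inf_{\tau>0}\ \frac1{\sqrt2\,\tau}\,
\operatorname{arcosh}\frac{\sinh\tau\cosh\tau-\sin\tau\cos\tau}{|\cosh\tau\sin\tau-\sinh\tau\cos\tau|}, \tag{1.4}
$$

and that for $m\ge3$,

$$
\sigma_m\le\kappa_m^*\le(1+9^{-m})\,\sigma_m,\qquad
\sigma_m\overset{\rm def}=\Big(\sin\frac{\pi}{4m-2}\Big)^{1-1/(2m)}. \tag{1.5}
$$

Numerically, $\kappa_2^*\approx0.5987$ and $\kappa_3^*\approx0.376$, against $0.7071$ and $0.5$ for the constant density. By (1.5), $\kappa_m^*/\sin(\pi/2m)\to1/2$. We do not determine $\kappa_m^*$ exactly for $m\ge3$, nor, for $m\ge 2$, the best rate for a prescribed finite $w_2>w_1$.

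*Equivalent kernels.* The asymptotic form of the kernel is due to Silverman [16], and Messer and Goldstein [12] treat the uniform design. For smooth densities, the WKB method is available, see Nychka [13], Abramovich and Grinshtein [1], and Chiang, Rice and Wu [6]. It leads to the local rate $\sin(\pi/2m)\,w(x)^{1/(2m)}$. Nychka also bounds the exact spline weights when the empirical distribution is close to one with a positive density. Anderssen, de Hoog and Wahlbin [3] study the pointwise stability of cubic smoothing splines with nonuniform sampling points.

*The methods.* Exponential weights go back to Combes and Thomas [7] and Agmon [2]. The minimization that produces $\sigma_m$ is the one behind the sharp heat kernel bounds of Barbatis and Davies [4], and the lower bound in (1.5) adapts their method. The version for finite $w_2$ is a form of the circle criterion of control theory, see Zames [17]. Such arguments do not show whether any density attains the resulting rate, and for $m=2$ the rate $\sigma_2\approx0.5946$ is in fact not the best one.

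For the cubic case and for the $m$th derivative, we write solutions as averages of solutions that vanish at prescribed nodes. This is the representation of penalized regression as an average of interpolants, see Fanuel, Schreurs and Suykens [10]. The interval-by-interval argument for cubic splines is in the spirit of Birkhoff and de Boor [5]. The one deep result used is Shadrin's theorem [15], in the form given by Passenbrunner and Shadrin [14].

Section 2 states the main theorem and reduces it to four auxiliary theorems, which are proved in Sections 3 to 6.

*Notations.* The length of an interval $I$ is $|I|$, the $L^2(\mathbf R)$ norm is $\|\cdot\|$, and $|\cdot|_{BV}$ is the total variation. Derivatives of bounded variation are taken to be right continuous. We write $\mathcal D u=(-1)^mu^{(2m)}$ and $[\mathcal D,\chi]u=\mathcal D(\chi u)-\chi\mathcal Du$. Constants $c_m$ depend on $m$ only. Constants $C$ depend only on the parameters named in the statement being proved.

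**2. The main theorem.** Let $\mathfrak R^{(\ell)}_{\mu mh}(x,y)$ denote the $\ell$th derivative with respect to $y$.

**Definition 1.** A function $A_h$ on $[0,1]^2$ is *kernel-like with rate $\kappa>0$ and constant $C$* if for all $x,y\in[0,1]$,

$$
|A_h(x,y)|\le C\,h^{-1}\exp(-\kappa|x-y|/h), \tag{2.1}
$$

$$
|A_h(x,\cdot)|_{BV}+|A_h(\cdot,y)|_{BV}\le C\,h^{-1}. \tag{2.2}
$$

The $L^1$ and $L^\infty$ bounds required in [8] follow from (2.1).

We consider two conditions on the design. The first involves only the scale $h$. For constants $L,w_1>0$, it reads

$$
\mu(I)\ge w_1|I|\quad\text{for all closed intervals } I\subset[0,1]\text{ with }|I|=Lh. \tag{2.3}
$$

The second is

$$
w_1\,dt\le d\mu\le w_2\,dt\quad\text{on }[0,1],\qquad 0<w_1\le w_2\le\infty. \tag{2.4}
$$

Here $w_2=\infty$ means that there is no upper restriction, so that $\mu$ may have a singular part. Condition (2.4) implies (2.3) with $L=1/(2m)$.

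Let $\Omega\subset\mathbf C$ be the closed disc with diameter $[w_1,w_2]$, or the half plane $\operatorname{Re}z\ge w_1$ if $w_2=\infty$. Put

$$
\sigma_m(w_1,w_2)=\inf\{\,|\operatorname{Im}\zeta| : -\zeta^{2m}\in\Omega\,\}.
$$

As $w_2\to w_1$, this tends to $\sin(\pi/2m)\,w_1^{1/(2m)}$. To evaluate it for $w_2=\infty$, note that on the line $\operatorname{Im}\zeta=\kappa>0$ we have $\operatorname{Re}\zeta^{2m}=\kappa^{2m}\cos(2m\varphi)/\sin^{2m}\varphi$, where $\varphi=\arg\zeta$. The critical points satisfy $\cos((2m-1)\varphi)=0$, and the critical values are $\pm\kappa^{2m}/\sin^{2m-1}\varphi$. The least one occurs at $\varphi=\pi/(4m-2)$. With $\sigma_m$ as in (1.5), this gives for every $m\ge1$

$$
\min_{\xi\in\mathbf R}\ \operatorname{Re}(\xi+i\kappa)^{2m}=-(\kappa/\sigma_m)^{2m}, \tag{2.5}
$$

so that $\sigma_m(w_1,\infty)=\sigma_m w_1^{1/(2m)}$.

Finally, let

$$
A(\tau)=\sinh\tau\cosh\tau-\sin\tau\cos\tau,\qquad B(\tau)=\cosh\tau\sin\tau-\sinh\tau\cos\tau.
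$$

Put $\kappa_1=1$, and let $\kappa_2$ be the right side of (1.4), that is, the largest $\kappa\ge0$ such that

$$
|B(\tau)|\cosh(\sqrt2\,\kappa\tau)\le A(\tau)\quad\text{for all }\tau>0. \tag{2.6}
$$

**Main theorem.** *Let $m\ge1$ and $0<h<1$, let $\mu$ be a design on $[0,1]$, and consider the kernels*

$$
h^\ell\,\mathfrak R^{(\ell)}_{\mu mh},\qquad \ell=0,1,\dots,m. \tag{2.7}
$$

(a) *If (2.3) holds and $2mLh\le1$, then the kernels (2.7) are kernel-like, with rate and constant depending only on $m,L,w_1$. Conversely, if $\mathfrak R_{\mu mh}(x,x)\le C_0h^{-1}$ for all $x$, then (2.3) holds with $L$ and $w_1$ depending only on $m$ and $C_0$. In particular, for fixed $\mu$, the kernels are kernel-like uniformly in $0<h<1$ if and only if $d\mu\ge w_1dt$ for some $w_1>0$.*

(b) *Under (2.4), the kernels (2.7) are kernel-like with every rate $0<\kappa<\sigma_m(w_1,w_2)$, and a constant depending only on $m,w_1,w_2,\kappa$. If $m\le2$, they are also kernel-like with rate $\kappa_mw_1^{1/(2m)}$ and a constant depending only on $w_1$.*

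(c) *Let $w_1>0$. Suppose that $\kappa>\kappa_mw_1^{1/(2m)}$ if $m\le2$, and that $\kappa>(1+9^{-m})\sigma_mw_1^{1/(2m)}$ if $m\ge3$. Then there is a bounded measurable $w\ge w_1$, independent of $h$, whose Green's function does not satisfy (2.1) with any constant independent of $h$.*

We begin by removing $h$. Put $\Lambda=1/h$, and replace $\mu$ by the measure $S\mapsto h^{-1}\mu(hS)$ on $[0,\Lambda]$. Condition (2.4) is unchanged. The hypothesis of (a) becomes

$$
\mu(I)\ge w_1L\ \text{ for all closed } I\subset[0,\Lambda]\text{ with }|I|=L,\qquad \Lambda\ge\rho\overset{\rm def}=2mL. \tag{2.8}
$$

Under (2.4) we take $\rho=1$. We work in the Hilbert space

$$
H=\{f\in W^{m,2}_{\rm loc}(\mathbf R): f^{(m)}\in L^2(\mathbf R)\},\qquad
\langle f,g\rangle=\int f^{(m)}g^{(m)}\,dt+\int fg\,d\mu .
$$

For $0\le j<m$, let $R_{j,x}\in H$ represent the functional $f\mapsto f^{(j)}(x)$, and put $R(x,y)=R_{0,x}(y)$. Continuing functions outside $[0,\Lambda]$ by their Taylor polynomials of degree $m-1$ shows that

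$$
\mathfrak R_{\mu mh}(x,y)=h^{-1}R(x/h,y/h).
$$

For $u\in H$, define the energy and the tail energy by

$$
e_u(S)=\int_S|u^{(m)}|^2dt+\int_Su^2d\mu,\qquad E_u(t)=e_u\big((t,\infty)\big).
$$

We call $u$ a *homogeneous solution beyond $a$* if $\langle u,f\rangle=0$ for all $f\in H$ that vanish on $(-\infty,a]$. Then $\mathcal Du+u\mu=0$ on $(a,\infty)$, and $E_u(t)=0$ for $t\ge\max(a,\Lambda)$. Each $R_{j,x}$ is a homogeneous solution beyond $x$.

**Lemma 1.** *Under (2.8), there is $C=C(m,L,w_1)$ such that for $f\in H$, $0\le t\le\Lambda-\rho$ and $j<m$,*

$$
\max_{[t,t+\rho]}|f^{(j)}|^2\le C\,e_f\big((t,t+\rho]\big).
$$

*Proof.* Each of the $m$ intervals $[t+(2i-1)L,\,t+2iL]$, $1\le i\le m$, contains a point where $f^2\le e_f((t,t+\rho])/(w_1L)$. These points are at least $L$ apart. Write $f$ as its Taylor polynomial of degree $m-1$ at $t$ plus a remainder. The remainder and its derivatives of order less than $m$ are controlled by the $L^2(t,t+\rho)$ norm of $f^{(m)}$. Lagrange interpolation at the $m$ points then controls the polynomial. $\square$

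The first theorem takes the place of the upper bound on the design.

**Theorem 1.** *Let $\mu$ be any design on $\mathbf R$.*

(a) *For all $x$,*

$$
|R^{(m)}_{m-1,x}|_{BV(\mathbf R)}\le c_m,\qquad |R^{(m)}_{0,x}|_{BV(\mathbf R)}\le c_m\,R(x,x)^{(m-1)/(2m-1)} .
$$

(b) *If $u$ is a homogeneous solution beyond $a$, and the support of $\mu$ has at least $m$ points in $(a,\infty)$, then $|u^{(m)}(y)|^2\le c_mE_u(a)$ for all $y\ge a+1$.*

The next two theorems concern the inequality

$$
E_u(t)\le C\,e^{-2\kappa(t-a)}E_u(a),\qquad t\ge a\ge0, \tag{2.9}
$$

for all homogeneous solutions $u$ beyond $a$.

**Theorem 2.** (a) *Under (2.8), the inequality (2.9) holds with $\kappa>0$ and $C$ depending only on $m,L,w_1$.*

(b) *Under (2.4), it holds for every $0<\kappa<\sigma_m(w_1,w_2)$, with $C=C(m,w_1,w_2,\kappa)$.*

**Theorem 3.** *Let $m\le2$ and $d\mu\ge w_1dt$ on $[0,\Lambda]$. Then (2.9) holds with $\kappa=\kappa_mw_1^{1/(2m)}$ and an absolute constant $C$.*

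**Theorem 4.** *Let $\kappa>\kappa_m$ if $m\le2$, and $\kappa>(1+9^{-m})\sigma_m$ if $m\ge3$. Then there exist $\gamma<\kappa$, a smooth periodic function $W\ge1$, and a solution $V$ of $\mathcal DV+WV=0$ on $\mathbf R$, such that $V(0)\ne0$ and $V^{(j)}(t)=O(e^{\gamma|t|})$ for every $j$.*

*Proof of the main theorem.* Suppose that (2.8) holds, and that (2.9) holds with some $\kappa>0$, both for $\mu$ and for its reflection under $t\mapsto\Lambda-t$. We claim that

$$
|R^{(\ell)}_{j,x}(y)|\le C\,e^{-\kappa|x-y|},\qquad x,y\in[0,\Lambda],\quad j<m,\quad \ell\le m. \tag{2.10}
$$

By Lemma 1, the functionals $f\mapsto f^{(j)}(x)$ are uniformly bounded, so $R_{j,x}$ has total energy at most $C$. Hence (2.9) and Lemma 1 give (2.10) for $\ell<m$. For $\ell=m$ and $y\ge x+\rho+1$, use (2.9) and Theorem 1(b) with $a=y-\rho-1$. The case $y\le x-\rho-1$ follows by reflection.

For the remaining $y$, it suffices to bound $\|R^{(m)}_{j,x}\|_\infty$. These functions have compact support, so Theorem 1(a) does this for $j=0$ and $j=m-1$. For the other $j$, take $g\in L^1\cap L^2$, and let $F\in H$ represent $f\mapsto\int f^{(m)}g$. Then $F^{(j)}(x)=\int R^{(m)}_{j,x}\,g$. Thus $F$ and $F^{(m-1)}$ are bounded by $C\|g\|_1$ on $[0,\Lambda]$, and hence so are the intermediate derivatives. This proves (2.10).

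The case $j=0$ of (2.10) is (2.1). We turn to (2.2). For $\ell<m$, we have $\partial_y^\ell R(x,y)=R^{(\ell)}_{0,x}(y)=R_{\ell,y}(x)$, so both variations are bounded by integrating (2.10). For $\ell=m$, the variation in $y$ is bounded by Theorem 1(a). For the variation in $x$, if $m\ge2$, the identity $R_{0,x'}-R_{0,x}=\int_x^{x'}R_{1,s}\,ds$ in $H$ gives

$$
|R^{(m)}_{0,x'}(y)-R^{(m)}_{0,x}(y)|\le C\int_x^{x'}e^{-\kappa|s-y|}\,ds,\qquad x<x',
$$

which suffices. If $m=1$, then $R(x,y)=\alpha(\min(x,y))\,\beta(\max(x,y))$, where $\alpha$ and $\beta$ solve $u''=u\mu$ and are positive constants near $-\infty$ and $+\infty$, respectively. Both are convex and monotone. So $x\mapsto\partial_yR(x,y)$ is monotone on each side of $y$, and its variation is bounded by (2.10).

Theorems 2 and 3 now give (b) and the first assertion of (a). That $\kappa_2>0$ follows from the first assertion of (b) together with (c), proved below, since these imply $\kappa_2\ge\sigma_2$.

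For the converse in (a), let $I\subset[0,\Lambda]$ have length $L$ and midpoint $x$. Take $f$ supported in $I$, with $0\le f\le1$, $f(x)=1$ and $\|f^{(m)}\|^2\le c_mL^{1-2m}$. Then

$$
1\le R(x,x)\,\langle f,f\rangle\le C_0\,\{\mu(I)+c_mL^{1-2m}\}.
$$

For $L=L(m,C_0)$ large, this gives $\mu(I)\ge1/(2C_0)$, which is (2.3). If (2.3) holds for a fixed design and all $h$, then $d\mu\ge w_1dt$ by Lebesgue's differentiation theorem.

For (c), we may assume that $w_1=1$. Take $W$, $V$ and $\gamma$ from Theorem 4. For $n\ge1$, let $x_n$ be the midpoint of $J_n=(2^{-n},2^{1-n}]$, let $h_n=4^{-n}$, and define

$$
w(x)=W\big((x-x_n)/h_n\big),\qquad x\in J_n .
$$

Take $h=h_n$, and use the variable $t=(x-x_n)/h_n$. The density then equals $W(t)$ for $|t|<N=2^{n-1}$. Let $\chi$ be a smooth cutoff supported in $[-N,N]$ and equal to $1$ on $[-N+1,N-1]$, with derivatives bounded independently of $n$. Then

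$$
V(0)=\langle R(0,\cdot),\chi V\rangle=\int R(0,t)\,\big([\mathcal D,\chi]V\big)(t)\,dt .
$$

If (2.1) held uniformly in $h$, the right side would be $O(e^{(\gamma-\kappa)N})$. Letting $n\to\infty$ contradicts $V(0)\neq0$. $\square$

*Remark 1.* Part (a) applies to the exact spline weights. Let $X_1,\dots,X_n$ be iid on $[0,1]$ with law at least $w_1dt$, and divide $[0,1]$ into cells of length $h/(4m)$, discarding any remainder. By the Chernoff bound, with probability at least $1-(4m/h)\exp(-w_1nh/(32m))$, every cell has at least half its expected count. The empirical measure then satisfies (2.3) with $L=1/(2m)$ and $w_1/4$ in place of $w_1$.

**3. The Green's function for arbitrary designs.** In this section, we prove Theorem 1. For a finite set $Z$ of at least $m$ *nodes*, let $H_Z=\{f\in H:f|_Z=0\}$, with norm $\|f^{(m)}\|$.

**Lemma 2.** *Let $\mu$ be a design with finite support, and let $\phi$ be a continuous linear functional on $H$. Let $u$ and $u_Z$ represent $\phi$ in $H$ and in $H_Z$. There is a probability distribution on the subsets $Z$ of the support with at least $m$ points, such that*

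$$
u^{(m)}=\mathbf E\big[u_Z^{(m)}\big],\qquad \mathbf E\big[\|u_Z^{(m)}\|^2\big]\le\langle u,u\rangle .
$$

*Proof.* The squared norm of a representer is the value of $\phi$ on it, so the inequality reads $\mathbf E[\phi(u_Z)]\le\phi(u)$. We prove the lemma more generally for configurations of at least $m$ points, some of which are atoms of $\mu$, while the others are nodes at which all functions must vanish. We use induction on the number of atoms. With no atoms there is nothing to prove.

If the configuration has exactly $m$ points, let $Z$ consist of all of them. The space is then the orthogonal sum of $H_Z$ and a space of polynomials of degree less than $m$, and both assertions follow.

Otherwise, choose an atom $s\delta_t$. Let $u_0$ and $G_0$ be the representer and the reproducing kernel when this atom is deleted. Let $u_\infty$ be the representer when it is made into a node. One checks directly that

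$$
u=u_0-\frac{s\,u_0(t)}{1+s\,G_0(t,t)}\,G_0(t,\cdot),\qquad
u_\infty=u_0-\frac{u_0(t)}{G_0(t,t)}\,G_0(t,\cdot). \tag{3.1}
$$

So $u$ is a convex combination of $u_0$ and $u_\infty$, and the induction hypothesis applies to both. $\square$

Let $N_i$ be the B-splines of order $m$ on a finite knot sequence with multiplicities at most $m$, in the usual normalization. Thus $N_i\ge0$, $\sum_iN_i\le1$ and $|N_i|_{BV}\le2$. Let $S_i$ be the support of $N_i$, and $S_{ik}$ the convex hull of $S_i\cup S_k$. Let $(a_{ik})$ be the inverse of the Gram matrix $(\int N_iN_k)$.

**Lemma 3** (Passenbrunner and Shadrin [14]). *There is $\theta_m\in(0,1)$, depending only on $m$, such that $|a_{ik}|\le c_m\,\theta_m^{|i-k|}/|S_{ik}|$.*

*Proof.* Theorem 1.2 of [14] is this estimate for $m$-fold end knots, with the length of the longest knot interval in $S_{ik}$ in place of $|S_{ik}|$. That length is at least $|S_{ik}|/(|i-k|+m)$, and the extra factor is absorbed by increasing $\theta_m$.

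Lower multiplicities of the end knots are obtained by repeatedly deleting the first or the last B-spline. All the Gram matrices involved are totally nonnegative, by the total positivity of B-splines [11, Chapter 10]. So the entries of their inverses have the weak sign $(-1)^{i+k}$. Deleting the end index $n$ replaces $a_{ik}$ by $a_{ik}-a_{in}a_{nk}/a_{nn}$. Both the result and the subtracted term have the weak sign $(-1)^{i+k}$, so the modulus does not increase. $\square$

Any design can be approximated by designs with finite support, by moving the mass of each cell $(t_{i-1},t_i]$ of a fine grid to $t_i$. The unit ball of $H$ is bounded and equicontinuous on compact sets. Hence the inner products converge in norm, and the representers of a fixed functional converge in $H$. Bounds on the supremum or the variation of their $m$th derivatives pass to the limit.

*Proof of Theorem 1(a).* We may assume that $\mu$ has finite support. Fix a node set $Z$. Let $\mathcal S$ be the span of the B-splines with the simple knots $Z$, and $P$ the orthogonal projector of $L^2(\mathbf R)$ onto $\mathcal S$. The integrals $\int N_if^{(m)}$ are nonzero multiples of the consecutive $m$th divided differences of $f$ on $Z$. So $f\mapsto f^{(m)}$ maps $H_Z$ isometrically onto $\mathcal S^\perp$. Consequently, if $\phi(f)=\int Kf^{(m)}$ on $H_Z$, then $u_Z^{(m)}=K-PK$.

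Let $y_1,\dots,y_m$ be the $m$ nodes nearest to $x$, in order of distance. Let $J$ be the convex hull of these nodes and $x$. Consider first

$$
\phi(f)=\int f^{(m-1)}\,d\pi, \tag{3.2}
$$

where $\pi$ is a probability measure on $J$. By the Hermite–Genocchi formula, there is a probability measure $\pi_0$ on $J$ such that

$$
\int f^{(m-1)}d\pi_0=(m-1)!\,[y_1,\dots,y_m]f=0,\qquad f\in H_Z .
$$

So we may take $K(t)=(\pi-\pi_0)((t,\infty))$. This function is supported in $J$, with $|K|\le1$ and $|K|_{BV}\le2$.

The interval $J$ overlaps at most $m$ knot intervals. Hence at most $2m$ of the numbers $b_i=\int KN_i$ are nonzero, and $|b_i|\le|S_i|$. By Lemma 3,

$$
|u_Z^{(m)}|_{BV}\le 2+2\sum_{i,k}|a_{ik}|\,|b_i|\le c_m . \tag{3.3}
$$

Taking $\pi=\delta_x$ and averaging by Lemma 2 gives the first bound of the theorem. For $m=1$, the second bound is the same as the first.

Now let $m\ge2$ and $\phi(f)=f(x)$. Put $p(t)=\prod_{i<m}(t-y_i)$. On $H_Z$ we have $f(x)=p(x)\,[y_1,\dots,y_{m-1},x]f$, which is $p(x)/(m-1)!$ times a functional of the form (3.2). Therefore

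$$
|u_Z^{(m)}|_{BV}\le c_m|p(x)|.
$$

Let $d=|x-y_m|$, and let $\chi$ be a fixed smooth function supported in $[-1,1]$ with $\chi(0)=1$. The function $f(t)=\chi((t-x)/d)\,p(t)$ lies in $H_Z$, and satisfies $f(x)=p(x)$ and $\|f^{(m)}\|^2\le c_m/d$. Since $|p(x)|\le d^{m-1}$,

$$
|p(x)|^{(2m-1)/(m-1)}\le d\,p(x)^2\le c_m\|u_Z^{(m)}\|^2 .
$$

Lemma 2 and Jensen's inequality give the second bound. $\square$

*Proof of Theorem 1(b).* Replace $\mu$ by its restriction to $(a,\infty)$. On $(-\infty,a)$, replace $u$ by its Taylor polynomial of degree $m-1$ at $a$. Then $\langle u,u\rangle=E_u(a)$. The functional $\phi=\langle u,\cdot\rangle$ vanishes on every $f$ with $f(a)=\dots=f^{(m-1)}(a)=0$, so it is a linear combination of these $m$ values. By approximation and Lemma 2, it suffices to show for such $\phi$ and for $Z\subset(a,\infty)$ that $v=u_Z^{(m)}$ satisfies

$$
|v(y)|\le c_m\|v\|,\qquad y\ge a+1. \tag{3.4}
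$$

The distribution $(-1)^mv^{(m)}-\phi$ is a combination of point masses on $Z$, and $v\in L^2$. So $v$ is a compactly supported spline of order $m$, with an $m$-fold knot at $a$ and simple knots $Z$. Write $v=\sum_k\beta_kN_k$ in the B-splines of this knot sequence. Then $\beta_k=\sum_ia_{ik}\int vN_i$.

For $i>m$, we have $N_i\in\mathcal S$, so $\int vN_i=0$. For $i\le m$, we have $a\in S_i$ and $|\int vN_i|\le|S_i|^{1/2}\|v\|$. If $S_k$ contains a point $y\ge a+1$, then $|S_{ik}|\ge\max(1,|S_i|)\ge|S_i|^{1/2}$ for these $i$. Lemma 3 gives $|\beta_k|\le c_m\|v\|$, and (3.4) follows. $\square$

**4. The decay of the Green's function.** In this section, we prove Theorem 2. Let $u$ be a homogeneous solution beyond $a\ge0$, and write $e=e_u$ and $E=E_u$.

*Proof of Theorem 2(a).* Let $a\le t\le\Lambda-\rho$. Let $\chi$ increase smoothly from $0$ on $(-\infty,t]$ to $1$ on $[t+\rho,\infty)$. The identity $\langle u,\chi u\rangle=0$ and Lemma 1 give

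$$
E(t+\rho)\le\Big|\int_t^{t+\rho}u^{(m)}(\chi u)^{(m)}\Big|\le C\,e\big((t,t+\rho]\big). \tag{4.1}
$$

Hence $E(t+\rho)\le\frac C{C+1}E(t)$. This also holds for $t>\Lambda-\rho$, when the left side is zero. Iteration gives (2.9). $\square$

For the explicit rates, recall that $\rho=1$ under (2.4).

**Lemma 4.** *Assume (2.4), and let $0<\kappa<\sigma_m(w_1,w_2)$. If $a+1\le y\le b-1$ and $b+1\le\Lambda$, then, with $C=C(m,w_1,w_2,\kappa)$,*

$$
e\big((y,y+1]\big)\le C\,\big\{e^{-2\kappa(y-a)}E(a)+e^{-2\kappa(b-y)}E(b)\big\}. \tag{4.2}
$$

*Proof.* Let $\chi$ be a smooth cutoff supported in $[a,b+1]$ and equal to $1$ on $[a+1,b]$, with derivatives bounded independently of $a$ and $b$. Put

$$
z=\chi u,\qquad \Phi(t)=1/\cosh\big(2\kappa(t-y)\big).
$$

*The case $w_2<\infty$.* Write $d\mu=w\,dt$, $\bar w=(w_1+w_2)/2$ and $\delta=(w_2-w_1)/2$. By the choice of $\kappa$, there is $\delta'>\delta$ such that $|\zeta^{2m}+\bar w|\ge\delta'$ for $|\operatorname{Im}\zeta|\le\kappa$. By Plancherel's theorem, the convolution operator $(\mathcal D+\bar w)^{-1}$ has norm at most $1/\delta'$ on both spaces $L^2(e^{\pm2\kappa t}dt)$. The same bound therefore holds on $L^2(\Phi^{-1}dt)$. Since the operator is symmetric, it also holds on the dual space $L^2(\Phi\,dt)$.

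Now $(\mathcal D+\bar w)z=(\bar w-w)z+[\mathcal D,\chi]u$, so

$$
(\delta'-\delta)\,\|z\|_{L^2(\Phi dt)}\le\|[\mathcal D,\chi]u\|_{L^2(\Phi dt)} .
$$

The commutator is supported in $[a,a+1]\cup[b,b+1]$. On each unit interval in $[a,\Lambda]$ we have $|u^{(2m)}|\le w_2|u|$. So the energy of $u$ there is comparable to its squared $L^2$ norm and to its squared $W^{2m,2}$ norm. This proves (4.2).

*The case $w_2=\infty$.* Put $k=(\kappa/\sigma_m)^{2m}$, so that $k<w_1$. Consider the inequality

$$
\int f^{(m)}(\Psi f)^{(m)}\,dt\ge-k\int\Psi f^2\,dt\qquad\text{for all compactly supported } f\in H. \tag{4.3}
$$

It holds for $\Psi=e^{\pm2\kappa t}$. Indeed, in terms of $g=e^{\pm\kappa t}f$, the left side is the quadratic form with symbol $\operatorname{Re}(\xi+i\kappa)^{2m}$, and (2.5) applies. By linearity in $\Psi$, it holds for $\Psi=1/\Phi$. Replacing $f$ by $\Phi f$ then shows that it holds for $\Psi=\Phi$.

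Also, $|\Phi^{(j)}|\le C\Phi$ for $j\le m$. So Leibniz's rule and the interpolation inequality for intermediate derivatives on unit intervals give

$$
\int z^{(m)}(\Phi z)^{(m)}\,dt\ge\frac12\int\Phi\,|z^{(m)}|^2dt-C\int\Phi z^2dt. \tag{4.4}
$$

Combine (4.3) and (4.4) with weights $1-\epsilon$ and $\epsilon$, where $\epsilon>0$ is so small that $(1-\epsilon)k+\epsilon C<w_1$. Since $d\mu\ge w_1dt$ on the support of $z$, we obtain

$$
\int\Phi\,de_z\le C\,\langle z,\Phi z\rangle=C\,\big\{\langle\chi u,\Phi\chi u\rangle-\langle u,\Phi\chi^2u\rangle\big\}.
$$

In the last difference, the integrals with respect to $\mu$ cancel. The other integrands cancel outside $[a,a+1]\cup[b,b+1]$. Lemma 1 bounds what remains by the right side of (4.2). $\square$

*Proof of Theorem 2(b).* Combine (4.1) at $t=y$ with (4.2) at $b=y+b_0$. Since $E(b)\le E(y+1)$, the last term can be absorbed when $b_0\geq1$ is a sufficiently large constant. This proves (2.9) for $a+2\le t\le\Lambda-b_0$. As $E$ is nonincreasing and vanishes on $[\Lambda,\infty)$, the remaining $t$ are covered by increasing $C$. $\square$

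*Remark 2.* For systems, the rate $\sigma_m(w_1,w_2)$ with $w_2<\infty$ is attained by an explicit solution. Let $\zeta=\xi+i\sigma_m(w_1,w_2)$ satisfy $-\zeta^{2m}=\bar w+d$ with $|d|\le\delta$. On $\mathbf C=\mathbf R^2$, the map $W(t)v=\bar wv+de^{2i\xi t}\,\overline v$ is symmetric with eigenvalues in $[w_1,w_2]$, and $u=e^{i\zeta t}$ solves $\mathcal Du+Wu=0$. So any improvement of the rate has to use that the equation is scalar.

**5. Linear and cubic splines.** In this section, we prove Theorem 3. After rescaling $t$, we may assume that $w_1=1$. The cubic case rests on the following inequality.

**Lemma 5.** *Let $q$ be a finite nonnegative measure on $(a,b)$. Let $u\in W^{2,2}(a,b)$ satisfy $u^{(4)}+u+uq=0$ on $(a,b)$ and $u(a)=u(b)=0$. Then $F=-u'u''$ satisfies*

$$
F(a)\ge e^{2\kappa_2(b-a)}F(b). \tag{5.1}
$$

*Proof.* Note that $u\in C^2[a,b]$, since $u^{(4)}$ is a finite measure. Also, $u$ is uniquely determined by $p_0=u'(a)$ and $p_1=u'(b)$, as the minimizer of the energy with these boundary data.

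*The case $q=0$.* Put $s=(t-a)/\sqrt2$, $\tau=(b-a)/\sqrt2$ and $\psi(s)=\sinh s\sin s$. The function $\psi(\tau)B(s)-B(\tau)\psi(s)$ solves the equation. It has a double zero at $s=0$ and a zero at $s=\tau$. Its derivative with respect to $s$ at $\tau$ is $\Delta=\sinh^2\tau-\sin^2\tau>0$. Its second derivatives at $0$ and $\tau$ are $-2B(\tau)$ and $2A(\tau)$.

Using this solution and its reflection, and writing $A=A(\tau)$, $B=B(\tau)$, we find

$$
-u''(a)=\frac{\sqrt2}\Delta\,(Ap_0+Bp_1),\qquad u''(b)=\frac{\sqrt2}\Delta\,(Bp_0+Ap_1).
$$

Hence, for real $\theta$,

$$
F(a)-e^{2\theta}F(b)=\frac{\sqrt2}\Delta\Big\{Ap_0^2+2B\cosh\theta\;p_0\,(e^\theta p_1)+A\,(e^\theta p_1)^2\Big\}.
$$

For $\theta=0$, the left side is the energy of $u$. Thus $A>|B|$, and $\kappa_2$ is well defined. For $\theta=\kappa_2(b-a)$, the right side is nonnegative by (2.6).

*Finitely many atoms.* We use induction on the number of atoms of $q$. Choose an atom $s\delta_t$. Let $u_0$ be the solution with the same boundary data when this atom is deleted. Let $G_0$ be the Green's function of the reduced problem with zero values and slopes at $a$ and $b$. Then the first formula in (3.1) holds. Define $u_\infty$ by the second, so that $u$ is a convex combination of $u_0$ and $u_\infty$.

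The induction hypothesis gives (5.1) for $u_0$. The function $u_\infty$ is $C^2$, vanishes at $t$, and solves the equation on $(a,t)$ and on $(t,b)$, each of which contains fewer atoms. Applying the hypothesis twice gives (5.1) for $u_\infty$. All three functions have the same slopes at $a$ and $b$, and for fixed slopes (5.1) is linear in $u''(a)$ and $u''(b)$. So it holds for $u$.

*General $q$.* Let $q_n\to q$ weakly, where each $q_n$ has finite support in $(a,b)$. As in Section 3, the solutions $u_n$ with the same boundary data converge to $u$ in $W^{2,2}(a,b)$. The measures $u_n^{(4)}$ are bounded, so the $u_n''$ are uniformly Lipschitz and converge uniformly. Thus (5.1) passes to the limit. $\square$

*Proof of Theorem 3.* For $m=1$, integration by parts gives $E=-uu'\le\frac12(u^2+|u'|^2)$ on $(a,\Lambda)$. Also $dE\le-(u^2+|u'|^2)\,dt$ there. So $e^{2t}E(t)$ is nonincreasing.

Let $m=2$. Integration by parts shows that $E=F$ at each zero of $u$ in $(a,\Lambda)$. By Lemma 5,

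$$
E(b')\le e^{-2\kappa_2(b'-a')}E(a')\quad\text{for any two such zeros } a'<b'. \tag{5.2}
$$

Every open interval of length $5\pi$ in $(a,\Lambda)$ contains a zero. To see this, translate the interval to $(0,5\pi)$, and let $f(t)=\sin^4(t/5)$ on it and $f=0$ elsewhere. With $S=\sin^2(t/5)$,

$$
625\,(f^{(4)}+f)=24-240S+881S^2>0\quad\text{on }(0,5\pi).
$$

Since $d\mu\ge dt$, the identity $\int uf^{(4)}dt+\int uf\,d\mu=0$ is impossible if $u$ has no zero in the interval.

For $a+10\pi\le t\le\Lambda$, choose zeros $a'\in(a,a+5\pi)$ and $b'\in(t-5\pi,t)$. Then (5.2) and the monotonicity of $E$ give (2.9) with $C=e^{20\pi\kappa_2}$. For the other $t$, this inequality is trivial. $\square$

**6. Design densities with slow decay.** In this section, we prove Theorem 4. The extra design mass is placed near the points of a lattice.

Let $G(t)=(2\pi)^{-1}\int e^{i\xi t}(1+\xi^{2m})^{-1}d\xi$ be the fundamental solution of $\mathcal D+1$. It is even and continuous, and by residues it is $O(e^{-|t|\sin(\pi/2m)})$. For $T>0$, $\varepsilon=\pm1$ and $0<\gamma<\sin(\pi/2m)$, define

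$$
U(t)=\sum_{n\in\mathbf Z}\varepsilon^ne^{-\gamma nT}\,G(t-nT).
$$

**Lemma 6.** *If $U(0)<0$, then there are a smooth $T$-periodic $W\ge1$ and a solution of $\mathcal DV+WV=0$ with $V(0)\neq0$ and $V(t+T)=\varepsilon e^{-\gamma T}V(t)$.*

*Proof.* Let $\eta\ge0$ be a smooth mollifier supported in $[-r,r]$, and put $V=U*\eta$. For small $r<T/2$, we have $V<0$ on $[-r,r]$. Moreover, $V(t+T)=\varepsilon e^{-\gamma T}V(t)$, and $(\mathcal D+1)V=\eta$ on $[-T/2,T/2]$. Let $W=1-\eta/V$ on $[-r,r]$ and $W=1$ on the rest of $[-T/2,T/2]$, and extend $W$ periodically. $\square$

*Proof of Theorem 4.* For $m=1$, take $W=1$ and $V=e^{-t}$. For $m\ge2$, it suffices to find $T$, $\varepsilon$ and $\gamma<\min(\kappa,\sin(\pi/2m))$ with $U(0)<0$.

*The case $m=2$.* At $\tau=\pi/2$ we have $A/B=\sinh\tau<\cosh\tau$, so $\kappa_2<1/\sqrt2$. Choose $\gamma$ with $\kappa_2<\gamma<\min(\kappa,1/\sqrt2)$.

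With $\alpha=e^{i\pi/4}$, we have $G(t)=\frac12\operatorname{Re}(\alpha e^{-\alpha|t|})$. Summing the geometric series, with $\tau=T/\sqrt2$, gives

$$
U(0)=\frac12\operatorname{Re}\frac{\alpha\sinh\alpha T}{\cosh\alpha T-\varepsilon\cosh\gamma T}
=\frac{A(\tau)+\varepsilon B(\tau)\cosh\gamma T}{2\sqrt2\;|\cosh\alpha T-\varepsilon\cosh\gamma T|^2}.
$$

Since $\gamma>\kappa_2$, there is a $\tau$ with $|B(\tau)|\cosh\gamma T>A(\tau)$. Then $U(0)<0$ for one choice of $\varepsilon$.

*The case $m\ge3$.* Put

$$
\varphi=\frac\pi{4m-2},\quad s=\sin\varphi,\quad c=\cos\varphi,\quad\gamma=(1+9^{-m})\sigma_m,\quad p=(1+9^{-m})^{2m}.
$$

Since $\varphi\le\pi/10$, $2m\varphi>\pi/2$ and $m\varphi^2\le3\pi^2/100$, we have

$$
2ms>1.54,\qquad c^{2m}\ge1-m\varphi^2>0.7. \tag{6.1}
$$

In particular, $s^{-1/(2m)}\le(2m)^{1/(2m)}<1.35$. As $\varphi\le0.6\,(\pi/2m)$, it follows that

$$
\gamma<0.82\,\frac{\pi}{2m}<\sin\frac{\pi}{2m}.
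$$

Take $\varepsilon=-1$, $\xi=\gamma\cot\varphi$ and $T=\pi/\xi$. By Poisson summation,

$$
U(0)=\frac2T\sum_{k=1,3,5,\dots}\operatorname{Re}\frac1{1+\zeta_k^{2m}},\qquad\zeta_k=k\xi+i\gamma .
$$

Since $2m\varphi=\pi/2+\varphi$, we have $1+\zeta_1^{2m}=1-p+ipc/s$, which has modulus at most $p/s$. So the first term of the sum is at most $-(p-1)s^2/p^2$.

For $k\ge3$, we have $0<\arg\zeta_k^{2m}\le(2m/3)\tan\varphi<\pi/2$. Hence

$$
|1+\zeta_k^{2m}|\ge(k\xi)^{2m}=k^{2m}c^{2m}p/s .
$$

Thus $U(0)<0$ provided that

$$
\frac{s\,(p-1)}p>c^{-2m}\sum_{k=3,5,\dots}k^{-2m}. \tag{6.2}
$$

Now $p\ge1+2m\,9^{-m}$ and $2m\,9^{-m}<0.009$. By (6.1), the left side of (6.2) exceeds $(1.54/1.009)\,9^{-m}>1.52\cdot9^{-m}$. On the other hand,

$$
\sum_{k=3,5,\dots}(3/k)^{2m}\le3^6\Big(\frac{\pi^6}{960}-1\Big)<1.06,
$$

so the right side of (6.2) is less than $(1.06/0.7)\,9^{-m}<1.52\cdot9^{-m}$. This proves (6.2), and the theorem. $\square$
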